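# Learnability and Algorithm for Online Class Incremental Learning with Blurry Task Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In online *class incremental learning* (CIL), classes appear, interleave and return in an arbitrary order, mixed with out-of-distribution (OOD) instances. The existing learnability theory for CIL needs clean task boundaries and assumes that OOD detection is learnable. This paper characterizes online CIL without either assumption. We define the *split dimension* $\Delta$ of a hypothesis space with $K$ classes. Up to logarithmic factors and an additive $K$ in the dimension, the optimal number of mistakes is $\Delta$, and the optimal agnostic regret over $n\ge\Delta$ rounds is $\sqrt{\Delta n}$. The lower bounds hold even with clean boundaries and known task-ids. Online CIL is therefore about as easy as online task incremental learning under the worst split of the classes, for every hypothesis space. For linear heads on $d$ features, our algorithm makes $\tilde O(Kd)$ mistakes. In contrast, every learner that predicts with linear heads, including joint retraining on all past data, can be forced to make $\Omega(K^2)$ mistakes already for $d=3$.

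## 1. Introduction

A continual learner must acquire new classes while it keeps recognizing the old ones. Two settings are usually distinguished: *task incremental learning* (TIL) and *class incremental learning* (CIL). We study their online, open-world versions.

Let $\mathcal Y=\{1,\dots,K\}$ be the classes and $O$ the label of OOD instances. Let $\mathcal H$ be a nonempty set of functions $\mathcal X\to\mathcal Y\cup\{O\}$. In round $t=1,\dots,n$, the learner chooses a predictor $\hat h_t$, possibly at random and possibly outside $\mathcal H$. It then receives $(x_t,y_t)$, and makes a mistake if $\hat h_t(x_t)\ne y_t$.

**Definition 1.1 (Online TIL).** A *split* is a sequence $A_1,\dots,A_T$ of disjoint, possibly empty, subsets of $\mathcal Y$. Tasks $1,\dots,T$ occupy consecutive segments of the stream. The examples of task $i$ are i.i.d. from an unknown distribution on $\mathcal X\times(A_i\cup\{O\})$. The learner knows the split and is told the task-id at the start of each round.

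**Definition 1.2 (Online CIL with blurry boundaries).** Before learning starts, an adversary fixes distributions $D_1,\dots,D_K$ on $\mathcal X$, an arbitrary label sequence $y_1,\dots,y_n$, and an arbitrary instance $x_t$ for each round with $y_t=O$. In the other rounds, $x_t\sim D_{y_t}$ independently. The learner knows only $\mathcal H$ and $n$.

The second setting has no tasks at all. A class may come in one burst, in many bursts, or in a trickle. The supports of the classes may overlap, and the OOD instances need not follow any distribution.

Kim, Xiao, Konishi and Liu (2023) began the study of CIL learnability. Their Theorem 3.7 shows that offline CIL is learnable if tasks have disjoint supports, the optimal risk is zero, forgetting is prevented, and OOD detection is learnable for each task. They leave open the online case with blurry boundaries.

Their OOD assumption is strong (see Natarajan, 1987; Fang et al., 2022). Without restrictions on the distributions, it fails for one linear head in the plane. Take $N$ points on a circle, make a random one OOD, and let the class be uniform on the rest. After $n$ training examples, the OOD point has the same conditional law as an unseen point of the class. The two error rates of any detector thus add up to at least $1-n/(N-1)$.

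This paper solves the online problem and needs none of these assumptions. It makes three contributions.

**(1).** It gives a **characterization of online CIL**. One combinatorial dimension determines the optimal mistakes and regret of both settings above, up to logarithmic factors and an additive $K$ in the dimension.

**(2).** It gives an **algorithm** that attains these rates. In the realizable case, a version with a small replay buffer also stays accurate on past data.

**(3).** It shows that **joint retraining can be worse than optimal by a factor of nearly $K$**, even for linear heads with no noise and no OOD instances.

## 2. Related Work

On the **theoretical side**, Kim et al. (2022) decompose a CIL prediction into within-task prediction and task-id prediction, and relate the latter to OOD detection. Kim et al. (2023) turn this into the sufficient condition described above.

Without OOD instances, Definition 1.2 describes arbitrary label shift. Work on online label shift, such as Baby et al. (2023), bounds the cost of tracking the class proportions in terms of their variation. The stream also has only $K$ distinct marginals, and is $(1/K)$-smooth with respect to their unknown average. Smoothed online learning costs only a logarithm of the smoothness parameter when the base measure is known (Haghtalab et al., 2021). With unknown distributions the general bounds are polynomial in $K$, and this cannot be avoided in that generality (Wu et al., 2023; Block et al., 2024; Blanchard, 2025). Likewise, applying uniform convergence to each class multiplies the dimension by $K$, which gives $\tilde O(K^2d)$ mistakes for linear heads. We determine how much of this factor each hypothesis space must pay.

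Aberlé et al. (2026) develop dimensions for streams whose distribution changes from time to time. Our dimension is in the same spirit. Our upper bound, however, must handle a distribution that changes in every round.

Arbitrary OOD instances are related to prediction with abstention under adversarial injections (Goel et al., 2023; Edelman and Goel, 2026; Yu and Blanchard, 2026; Blanchard et al., 2026). That model has two labels and one clean distribution. For $K=1$, a sublinear mistake bound follows from Yu and Blanchard's result by reading abstention as $O$. Our subject is the interaction of many classes.

We borrow three techniques.

- Potentials built from shattered sets appear in Alon et al. (2021) and Goel et al. (2023), and weighted versions in Blanchard et al. (2026).
- Using samples as stand-ins for future data is the random playout method (Rakhlin et al., 2012; Wu et al., 2024).
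- Experts indexed by a few update rounds come from Ben-David et al. (2009).

The new ingredients are a reduction from an arbitrary label sequence to polylogarithmically many splits, and a potential that telescopes along each split.

On the **empirical side**, blurry boundaries are studied by Aljundi et al. (2019), Bang et al. (2021) and Koh et al. (2022). Cai et al. (2021) evaluate both next-example accuracy and retention. Retraining on stored data is a strong baseline (Prabhu et al., 2020), and retraining on all data is commonly reported as a performance ceiling.

## 3. Learnability of Online CIL

We start with the intuition. In TIL, an adversary can use the first task to present a shattered set. Once its labels are revealed, the adversary can present another set, shattered by the surviving hypotheses with the classes of the second task. The total size of these sets is a lower bound on the mistakes, up to a constant. Our main theorem says that interleaving the classes and hiding the tasks gains the adversary little more.

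Table 1 lists the notation. We take $n\ge2$ and assume that all functions used are measurable, which is automatic for countable $\mathcal X$ and for linear heads.

*Table 1. Notation.*

| Notation | Description |
|---|---|
| $V\vert\sigma$ | hypotheses in $V\subseteq\mathcal H$ that agree with the labeled examples $\sigma$ |
| $L^*$ | $\inf_{h\in\mathcal H}\mathbb E\sum_t\mathbf 1[h(x_t)\ne y_t]$ |
| $\mathbf R_t(h)$ | error probability of $h$ under the law of $(x_t,y_t)$ |
| $\mathbf R_{[1:t]}(h)$ | $\frac1t\sum_{s\le t}\mathbf R_s(h)$ |
| $\lambda$ | $\ln(2Kn)$ |
| $C$ | an absolute constant, which may change between statements |

A stream is *realizable* if some $h\in\mathcal H$ is almost surely correct in all rounds. The *regret* is the expected number of mistakes minus $L^*$. We write $\mathrm{Mis}_n$ for the minimax expected number of mistakes on realizable streams, and $\mathrm{Reg}_n$ for the minimax regret on all streams. For TIL, both are taken under the worst split.

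A *query* is an instance together with two distinct labels. An *$A$-block* is a finite list $Q$ of queries, possibly empty, whose labels lie in $A\cup\{O\}$. An *outcome* $\sigma$ of $Q$ chooses one of the two labels of each query.

**Definition 3.1 (Split dimension).** For the empty split, put $\delta(V)=0$ if $V\neq\emptyset$ and $\delta(\emptyset)=-\infty$. Recursively, put
$$\delta(V;A_1,\dots,A_T)=\sup_{A_1\text{-blocks }Q}\Big(|Q|+\min_{\sigma}\delta(V|\sigma;A_2,\dots,A_T)\Big),$$
where $\sigma$ ranges over the outcomes of $Q$. The *split dimension* $\Delta=\Delta(\mathcal H)$ is the maximum of $\delta(\mathcal H;A_1,\dots,A_T)$ over all splits.

The value $\delta$ is monotone in $V$. It is nonnegative for $V\ne\emptyset$ and equals $-\infty$ for $V=\emptyset$. The one-task value $\delta(\mathcal H;A)$ is the Natarajan dimension on the labels $A\cup\{O\}$ (Natarajan, 1989). Writing $\mathrm{Ndim}=\delta(\mathcal H;\mathcal Y)$, we have
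$$\mathrm{Ndim}\ \le\ \Delta\ \le\ \max_{\text{splits}}\sum_i\delta(\mathcal H;A_i)\ \le\ K\cdot\mathrm{Ndim}.\tag{1}$$

Both extremes occur up to constants. Linear heads are at the lower one (Section 5). For the upper one, let $h_\theta(j,u)$ be $2j-1$ if $u\le\theta$ and $2j$ otherwise, where $j\le K/2$ and $u,\theta\in\mathbb R$. Here $\mathrm{Ndim}=1$, while one step of binary search per task gives $\Delta\ge\lfloor K/2\rfloor$.

**Theorem 3.2 (The split dimension is necessary for TIL).** With $k=\min\{\Delta,n\}$,
$$\mathrm{Mis}_n^{\rm TIL}\ge k/4,\qquad \mathrm{Reg}_n^{\rm TIL}\ge\sqrt{kn}/23.$$

All proofs are in Appendix A. The next theorem is the main result.

**Theorem 3.3 (The split dimension is sufficient for CIL).** Let $\Delta<\infty$ and $M=(\Delta+K)\lambda^8$. There is a learner such that, on every stream of Definition 1.2,
$$\mathbb E\sum_{t=1}^n\mathbf 1[\hat h_t(x_t)\ne y_t]\ \le\ L^*+C\big(\sqrt{L^*M}+M\big).$$

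Thus online CIL is learnable if and only if $\Delta$ is finite. The number of examples needed for a small average excess error $\epsilon$ lies between $\Omega(\Delta/\epsilon^2)$ and $\tilde O((\Delta+K)/\epsilon^2)$. The term $K$ is absorbed whenever each class can independently accept or reject some point of its own, since then $\Delta\ge K$.

The two theorems also compare the settings directly.

**Corollary 3.4 (CIL is nearly as easy as TIL).** For every $\mathcal H$,
$$\mathrm{Mis}_n^{\rm TIL}\le\mathrm{Mis}_n^{\rm CIL}\le C\lambda^8\big(\mathrm{Mis}_n^{\rm TIL}+K\big),$$
$$\mathrm{Reg}_n^{\rm TIL}\le\mathrm{Reg}_n^{\rm CIL}\le C\lambda^4\big(\mathrm{Reg}_n^{\rm TIL}+\sqrt{Kn}\big).$$

A continual learner should not keep all of its data. It should also remain accurate on the mixture of past distributions, which is the risk studied by Kim et al. (2023). Because Theorem 3.3 allows any order of examples, it also applies to a stream that includes replayed ones. This gives both properties.

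**Corollary 3.5 (Small buffer and retention).** Let $M_0$ be the bound of Theorem 3.3 for $L^*=0$. Let $\epsilon\in(0,1]$ and $n\ge2M_0/\epsilon^2$. There is a learner that stores at most $2M_0/\epsilon$ examples in expectation, keeps no information about the others, and on every realizable stream satisfies
$$\frac1n\sum_{t=1}^n\mathbb E\big[\mathbf R_t(\hat h_t)+\mathbf R_{[1:t]}(\hat h_t)\big]\le2\epsilon.$$

## 4. Proposed Method

The method divides the occurrences of each class into phases of geometrically growing length. When two classes compete for an instance, the one whose current phase began earlier is treated as in-distribution. Its old examples stand in for its future ones. The other class is treated like an OOD source, about which nothing is assumed.

A separate detector for each pair of classes would pay for the same hypotheses many times. Instead, polylogarithmically many *modules* settle all the competitions. Each module follows a single split and pays for $\Delta$ only once.

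Steps 1–3 use a short piece of *advice* about the stream. Step 4 removes it.

**1) Scoring the Labels.** Fix a split and write $\delta_i(V)=\delta(V;A_i,\dots,A_T)$, with $\delta_{T+1}(V)=\delta(V)$. Let $S$ be a list of unlabeled instances, called *ghosts*. Let $\mathcal Q_i(S)$ consist of the $A_i$-blocks obtained by selecting some positions of $S$ and a label pair for each selected position. With $\rho=K^2n$ and $\rho^{-\infty}=0$, define
$$Z_i(S,V)=\sum_{Q\in\mathcal Q_i(S)}\rho^{\,\min_\sigma\delta_{i+1}(V|\sigma)}.\tag{2}$$
This counts the shattered blocks of ghosts, each weighted by the dimension that it leaves for later tasks. The *plausible labels* of $x$ are
$$\mathcal L_i(x;S,V)=\Big\{y\in A_i\cup\{O\}:\ Z_i\big(S,V|(x,y)\big)>\tfrac56Z_i(S,V)\Big\}.\tag{3}$$

**Lemma 4.1 (Properties of the potential).**

(a) $\rho^{\delta_{i+1}(V)}\le Z_i(S,V)\le\rho^{\delta_i(V)}e^{|S|/n}$.

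(b) $Z_i$ is monotone in both arguments. For a sublist $S'$ of $S$, the difference $Z_i(S,V)-Z_i(S',V)$ is monotone in $V$.

(c) For distinct $y,y'\in A_i\cup\{O\}$,
$$Z_i(S+x,V)\ge Z_i(S,V|(x,y))+Z_i(S,V|(x,y')).$$

Learning an implausible label lowers the potential by definition. The next lemma shows that ambiguity is also paid for by the potential, through the deletion of one ghost.

**Lemma 4.2 (Deleting a ghost pays for ambiguity).** Fix $V\ne\emptyset$. Suppose that $x$ and the entries of $S$ are independent, and that $x$ has the same law as a given entry $g$ of $S$. Then
$$\mathbf P\big(|\mathcal L_i(x;S,V)|\ge2\big)\le2\,\mathbf P\big(Z_i(S-g,V)\le\tfrac56Z_i(S,V)\big).$$

**2) Building the Modules.** Set
$$m=\lceil32\ln n\rceil,\qquad c_1=m,\qquad c_{p+1}=c_p+\lfloor c_p/m\rfloor.$$
*Phase $p$* of class $y$ consists of its occurrences numbered $c_p+1,\dots,c_{p+1}$. The *start* $s(y,p)$ of this phase is the round of occurrence number $c_p$, or $\infty$ if there is none. Let $r$ be the first index with $c_r>n$. Since $c_{p+1}\ge(1+\frac1{2m})c_p$, we have $r=O(\lambda^2)$.

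There is one module for each tuple $(\ell,\beta,a,b)$. Here $1\le\ell\le\lceil\log_2n\rceil$, $\beta$ is a bit position in the binary expansions of $1,\dots,K$, and $a,b\in\{1,\dots,r\}$. The number of modules is $J=O(\lambda^6)$. A module operates as follows.

- *Its split.* It follows phase $p(y)=a$ of class $y$ if bit $\beta$ of $y$ is $0$, and phase $p(y)=b$ otherwise. Its windows are $W_i=((i-1)2^\ell,\,i2^\ell]$. The sets $A_i=\{y:s(y,p(y))\in W_i\}$ are disjoint, so they form a split. A class $y\in A_i$ is *senior* if $s(y,p(y))$ lies in the left half of $W_i$.

- *Its rounds.* It *handles* a round $t$ in the right half of $W_i$ if $y_t=O$, or if $y_t\in A_i$ and this occurrence belongs to phase $p(y_t)$. It handles no other rounds.

- *Its ghosts.* At the midpoint of $W_i$ it builds lists $S^1,\dots,S^m$. From the first $c_{p(y)}$ instances of each senior class $y\in A_i$, it takes $m$ disjoint groups of $\lfloor c_{p(y)}/m\rfloor$ consecutive occurrences and puts one group in each list. After each handled round with a senior label, it deletes the last remaining ghost of that class from every list. A group is as long as the phase, so there is always a ghost to delete.

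- *Its hypotheses.* It starts with $V=\mathcal H$ and carries $V$ from one window to the next. Some handled rounds are *marked*. After a marked round $t$, it replaces $V$ by $V|(x_t,y_t)$.

- *Its output.* In every round of the right half of $W_i$, it *claims* $y$ if $\mathcal L_i(x_t;S^j,V)=\{y\}$ for more than $m/2$ indices $j$.

A handled round is a *fault* if the module claims a label other than $y_t$, or if $y_t$ is senior and is not claimed.

**Lemma 4.3 (Few marks give few faults).** Let $B=6(\Delta\ln\rho+1)$. Fix a stream, a module and $h\in\mathcal H$. There is a rule that marks at most $8B$ rounds and under which the expected number of faults in rounds with $h(x_t)=y_t$ is at most $16B+1$. The rule may depend on $h$, the label sequence and the distributions.

**3) Making the Prediction.** A class is *mature* at round $t$ if it has already occurred at least $m$ times. Its current phase $\pi(y)$ is the largest $p$ with $s(y,p)<t$. Order the mature classes by increasing $s(y,\pi(y))$, and place $O$ last.

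Each pair $y,y'$ with $y$ before $y'$ is assigned a *referee* module. Let $2^\ell$ be the length of the smallest dyadic window containing both $s(y,\pi(y))$ and $t$. If $y'\ne O$, let $\beta$ be the first bit where $y$ and $y'$ differ, and choose $a,b$ so that $p(y)=\pi(y)$ and $p(y')=\pi(y')$. If $y'=O$, take the first bit position and $a=b=\pi(y)$.

Label $y$ *beats* $y'$ if the referee claims $y$. Otherwise $y'$ beats $y$. The prediction is the label that beats all the others, or $O$ if there is none.

**Lemma 4.4 (Every mistake is a fault).** If $y_t$ is mature or equals $O$, and the prediction is wrong, then round $t$ is a fault of some module.

**4) Removing the Advice.** Steps 1–3 use only past data and two pieces of advice: the table of starts $s(y,p)$, and the marked rounds of each module. Create one expert for every possible table and every choice of at most $8B$ rounds per module. An expert predicts $O$ whenever its advice makes a step undefined. The number $N$ of experts satisfies
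$$\ln N\le(Kr+8BJ)\ln(n+1)=O(M).\tag{4}$$
The learner runs exponential weights over these experts.

## 5. Evaluation on Linear Heads

We evaluate the theory analytically on linear heads over a frozen feature extractor. Let $\mathcal H_{\rm lin}$ consist of the maps $x\mapsto\arg\max_{y\in\mathcal Y\cup\{O\}}z_y(x)$ on $\mathbb R^d$. The scores $z_y$ are affine, and ties are broken in a fixed order.

**Theorem 5.1 (Split dimension of linear heads).** For $d\ge2$,
$$Kd\le\Delta(\mathcal H_{\rm lin})\le K(d+1).$$

For $n\ge Kd$, the optimal number of mistakes is therefore $\tilde\Theta(Kd)$ and the optimal regret is $\tilde\Theta(\sqrt{Kdn})$. These are the rates of i.i.d. training on all classes together. They hold for every class order and arbitrary OOD instances, although offline OOD detection is not learnable for this space. The buffer in Corollary 3.5 holds $\tilde O(d/\epsilon)$ examples per class on average.

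The usual reference method cannot reach these rates.

**Theorem 5.2 (Joint retraining is suboptimal).** Let $d=3$, let $K$ be even, and let $n=K^2/4$. Consider any learner whose regions $\hat h_t^{-1}(y)$ are always convex. On some stream that is realizable by $\mathcal H_{\rm lin}$ and has no OOD instances, it makes at least $n/8=K^2/32$ mistakes in expectation.

Every member of $\mathcal H_{\rm lin}$ has convex regions. The theorem thus covers all ways of fitting linear heads, with any loss and unlimited replay, as well as nearest-mean classifiers. On the same streams, the method of Section 4 makes $O(K\log^8K)$ mistakes, so its error rate tends to zero as $K$ grows.

## 6. Conclusion

The split dimension characterizes online CIL with blurry boundaries in an open world. Task-ids, clean boundaries, disjoint supports and offline OOD learnability are all unnecessary. Up to logarithmic factors and an additive $K$ in the dimension, the cost of online CIL is the cost of within-task prediction under the worst split of the classes.

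## Appendix A. Proofs

### Proof of Theorem 3.2

Assume $k\ge1$ and take a split with $\delta_1(\mathcal H)\ge k$. We choose blocks one at a time. Before task $i$ we hold a set $V$ and a budget $k'$ with $0\le k'\le\delta_i(V)$. Initially $V=\mathcal H$ and $k'=k$.

By definition, some $A_i$-block $Q_i$ has $|Q_i|+\min_\sigma\delta_{i+1}(V|\sigma)\ge k'$. If $|Q_i|>k'$, keep only $k'$ of its queries. All their outcomes remain realizable in $V$. Draw a uniform outcome $\sigma_i$, replace $V$ by $V|\sigma_i$, and subtract $|Q_i|$ from the budget. The invariant is preserved.

At the end, $\sum_i|Q_i|=k$ and some $h^*\in\mathcal H$ agrees with every $\sigma_i$. The instances within a block are distinct, since otherwise some outcome would give one instance two labels. In both constructions below, unused rounds extend the last nonempty task. They contribute nonnegative regret, because $h^*$ is Bayes optimal in each task.

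**(i) Mistakes.** Task $i$ lasts $q=|Q_i|$ rounds and is uniform on the labeled examples $\sigma_i$. Condition on the earlier outcomes. When a query appears for the first time, its label is a fair choice independent of the past, so the learner errs with probability at least $1/2$. For $q\ge1$, the expected number of distinct queries seen is $q(1-(1-1/q)^q)\ge q/2$. Summing over the tasks gives $k/4$.

**(ii) Regret.** Let $u=\lfloor n/k\rfloor$ and $\gamma=1/(8\sqrt u)$. Task $i$ lasts $u|Q_i|$ rounds. Each round draws a uniform query, and shows its label in $\sigma_i$ with probability $\frac12+\gamma$ and its other label otherwise. Any prediction other than that of $h^*$ has excess error at least $2\gamma$.

Fix a round of task $i$, its query, the earlier outcomes, and the other coordinates of $\sigma_i$. The two values of the remaining coordinate induce laws of the past data whose KL divergence is at most
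$$u\cdot2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16u\gamma^2=\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The learner therefore disagrees with $h^*$ with probability at least $1/4$. Since $u\ge n/(2k)$, the regret is at least
$$uk\gamma/2=k\sqrt u/16\ge\sqrt{kn}/23.$$

Both bounds hold on average over the outcomes, and hence for some fixed outcomes. ∎

### Proof of Lemma 4.1

Write $v(Q,V)=\min_\sigma\delta_{i+1}(V|\sigma)$. This is monotone in $V$.

(a) The empty block gives the lower bound. By Definition 3.1, $v(Q,V)\le\delta_i(V)-|Q|$. There are at most $K^2$ label pairs, so
$$Z_i(S,V)\le\rho^{\delta_i(V)}\sum_Q\rho^{-|Q|}\le\rho^{\delta_i(V)}(1+K^2/\rho)^{|S|}\le\rho^{\delta_i(V)}e^{|S|/n}.$$

(b) Every term of (2) is nonnegative and monotone in $V$. The difference is the sum of the terms that use a position outside $S'$.

(c) For $Q\in\mathcal Q_i(S)$, let $w=v(Q,V|(x,y))$ and $w'=v(Q,V|(x,y'))$. Let $Q^+$ be $Q$ with the query $(x,\{y,y'\})$ appended. Then $v(Q,V)\ge\max\{w,w'\}$ and $v(Q^+,V)=\min\{w,w'\}$. Thus $Q$ and $Q^+$ together contribute at least $\rho^w+\rho^{w'}$ to $Z_i(S+x,V)$. Sum over $Q$. ∎

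### Proof of Lemma 4.2

Write $z=Z_i(S,V)$, and let $E$ be the event $Z_i(S-g,V)\le\frac56z$. Suppose that $E$ fails and that two labels are plausible. By Lemma 4.1(b), each plausible $y$ satisfies
$$Z_i(S-g,V|(x,y))\ge Z_i(S,V|(x,y))-\big(z-Z_i(S-g,V)\big)>\tfrac23z.$$
Lemma 4.1(c) then gives
$$Z_i(S-g+x,V)>\tfrac43z\ge\tfrac43Z_i(S-g,V).$$
The pairs $(S-g,x)$ and $(S-g,g)$ have the same law. Hence
$$\mathbf P\big(Z_i(S-g+x,V)>\tfrac43Z_i(S-g,V)\big)=\mathbf P\big(z>\tfrac43Z_i(S-g,V)\big)\le\mathbf P(E).$$
Adding the probability of $E$ itself proves the lemma. ∎

### Proof of Lemma 4.3

The label sequence is fixed. Hence the split, the handled rounds, and the class composition of the ghost lists at each round are deterministic. Let $V_t$ and $S_t^j$ denote the state before round $t$, and let $i$ be the index of its window. Call $t$ *clean* if $h(x_t)=y_t$.

**The rule.** For a handled round, define
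$$\alpha_t=\mathbf P_S\big(y_t\notin\mathcal L_i(x_t;S,V_t)\big).$$
Here $x_t$ and $V_t$ are held fixed, and $S$ is a freshly drawn list with the class composition of $S_t^1$. Mark $t$ if it is clean and $\alpha_t\ge1/8$. Only clean rounds are marked, so $h\in V_t$ at all times.

**Independence.** Let $\mathcal G$ be the $\sigma$-field generated by the instances in the handled rounds. By induction, the marks, the sets $V_t$ and the numbers $\alpha_t$ are $\mathcal G$-measurable. Moreover, $V_t$ depends only on handled rounds before $t$.

A ghost of class $y$ has occurrence number at most $c_{p(y)}$, while every handled instance of that class has a larger number. The ghosts are therefore independent of $\mathcal G$. The $m$ lists are i.i.d., because they use disjoint groups.

**Counting drops.** Say that a handled round is a *drop* if its updates to $S^1$ and $V$ multiply $Z_i(S^1,V)$ by at most $5/6$. Within the right half of a window, this potential never increases.

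Let $U_i$ be the value of $V$ on entering window $i$, and let $U_{T+1}$ be its final value. Let $n_i$ be the initial length of $S^1$ in window $i$. By Lemma 4.1(a), the logarithm of the potential decreases in that window by at most
$$\big(\delta_i(U_i)-\delta_{i+1}(U_{i+1})\big)\ln\rho+n_i/n.$$
The sets $A_i$ are disjoint, so $\sum_in_i\le n$. The sum over the windows thus telescopes to at most $\Delta\ln\rho+1$. Since $\ln(6/5)>1/6$, there are at most $B$ drops. Writing $q_t=\mathbf P(t\text{ is a drop}\mid\mathcal G)$, we obtain
$$\sum_{t\text{ handled}}q_t\le B.\tag{5}$$

**Marked rounds.** If $t$ is marked and $y_t\notin\mathcal L_i(x_t;S_t^1,V_t)$, then $t$ is a drop, by (3) and monotonicity. So $q_t\ge\alpha_t\ge1/8$ in every marked round. By (5), at most $8B$ rounds are marked. They contribute at most $8B$ faults.

**Clean unmarked rounds.** In such a handled round, $\alpha_t<1/8$. Let $E_t$ be the event that at least $m/4$ of the $m$ plausible sets omit $y_t$. Hoeffding's inequality gives
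$$\mathbf P(E_t\mid\mathcal G)\le e^{-m/32}\le1/n.$$
These events contribute at most one fault in expectation.

Outside $E_t$, the module cannot claim a wrong label. A fault then requires that $y_t$ is senior and that at least $m/2$ plausible sets differ from $\{y_t\}$. Fewer than $m/4$ of them omit $y_t$, so more than $m/4$ have at least two elements. By Markov's inequality, the expected number of these faults is at most
$$4\sum_t\mathbf P\big(|\mathcal L_i(x_t;S_t^1,V_t)|\ge2\big).\tag{6}$$
We let this sum run over all handled rounds with a senior label. That set of rounds is deterministic, and the probabilities in (6) are unconditional.

In each of these rounds, $x_t$, $S_t^1$ and $V_t$ are independent, and $x_t$ has the law of the ghost $g$ about to be deleted. If $Z_i(S_t^1-g,V_t)\le\frac56Z_i(S_t^1,V_t)$, then $t$ is a drop whether or not it is marked. Lemma 4.2, applied conditionally on $V_t$, therefore bounds the probability in (6) by $2\,\mathbb Eq_t$. By (5), the expression (6) is at most $8B$.

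The three contributions add up to $16B+1$. ∎

### Proof of Lemma 4.4

If the prediction is wrong, then $y_t$ loses in some pair $y,y'$, where $y$ comes before $y'$. Let $W_i$ be the referee's window that contains $t$. It is the smallest dyadic window containing the two rounds $s(y,\pi(y))<t$. The first of them thus lies in its left half and the second in its right half. In particular, $y$ is senior.

If $y'\ne O$, then $s(y',\pi(y'))$ lies between these two rounds, so $y'\in A_i$. If $y_t\ne O$, its present occurrence belongs to phase $\pi(y_t)=p(y_t)$. Hence the referee handles round $t$.

If $y_t=y$, the referee has failed to claim a senior true label. If $y_t=y'$, it has claimed the wrong label $y$. Either event is a fault. ∎

### Proof of Theorem 3.3

Fix a stream and $h\in\mathcal H$, and let $L_h$ be the expected number of mistakes of $h$. Consider the advice consisting of the true table of starts and the marks of Lemma 4.3. This advice depends on the data, but it always names one of the $N$ experts.

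At most $Km$ rounds carry a class that is not yet mature. By Lemma 4.4, every other mistake of this expert is either a mistake of $h$ or a fault in a clean round. Lemma 4.3 shows that the number $\hat L$ of mistakes of the best expert in hindsight satisfies
$$\mathbb E\hat L\le L_h+Km+J(16B+1)=L_h+O(M).$$

We use the following standard result (Auer et al., 2002). For $N$ experts with losses in $[0,1]$, exponential weights with a self-tuned rate has expected loss at most
$$\hat L+C\big(\sqrt{\hat L\ln N}+\ln N\big)$$
on every fixed loss sequence, where $\hat L$ is the loss of the best expert.

The stream is independent of the learner's coins, so we may apply this result conditionally on the data. Jensen's inequality and (4) bound the expected number of mistakes by $L_h+C(\sqrt{L_hM}+M)$. Take the infimum over $h$. ∎

### Proof of Corollary 3.4

Condition a TIL stream on its labels and its OOD instances. Each class belongs to at most one task, so the result is a stream of Definition 1.2. The average of the conditional values of $L^*$ is at most the unconditional value. This proves the two left inequalities.

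The number of mistakes and the regret never exceed $n$. If $\Delta>n$, the right inequalities therefore follow from Theorem 3.2 alone. Otherwise, Theorem 3.3 gives $\mathrm{Mis}_n^{\rm CIL}=O(M)$ and
$$\mathrm{Reg}_n^{\rm CIL}\le\min\{n,\ C(\sqrt{nM}+M)\}=O(\sqrt{nM}).$$
Now bound $\Delta$ using Theorem 3.2. ∎

### Proof of Corollary 3.5

Put $q=M_0/(\epsilon n)$, so that $q\le\epsilon/2$. Before learning starts, draw independently for each $t$ an index $\tau_t$ uniform on $\{1,\dots,t\}$ and an action. The action is *current* with probability $q$, *replay* with probability $q$, and *none* otherwise.

Run the learner of Theorem 3.3 as a subroutine, and let $\hat h_t$ be its predictor at the start of round $t$. After that round, feed it example $t$ if the action is *current*. Feed it example $\tau_t$ if the action is *replay* and that example has not been fed before.

The indices that will ever be fed are known in advance, and only those examples are stored. Their expected number is at most $2qn=2M_0/\epsilon$.

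Given the indices and actions, the subroutine receives distinct rounds in a fixed order. They form a realizable stream of length at most $n$, which can be extended to one of length $n$. The subroutine thus makes at most $M_0$ mistakes in expectation.

Let $F_t$ be the set of indices fed before round $t$. The action and $\tau_t$ are independent of $(\hat h_t,F_t)$. Given the indices and actions, an example that has not been fed is independent of $\hat h_t$. Therefore
$$q\sum_{t=1}^n\mathbb E\Big[\mathbf R_t(\hat h_t)+\frac1t\sum_{s\le t,\ s\notin F_t}\mathbf R_s(\hat h_t)\Big]\le M_0.$$
Since $\mathbb E|F_t|\le2qt$, restoring the omitted indices adds at most $2q$ to each expectation. The average in the corollary is at most $M_0/(qn)+2q\le2\epsilon$. ∎

### Proof of Theorem 5.1

**(i) Upper bound.** Subtract $z_O$ from all the scores. The scores of the classes in $A$ then have $|A|(d+1)$ parameters.

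Consider a query $(x,\{y,y'\})$ in an $A$-block, where $y$ is preferred in ties. Outcome $y$ implies $z_y(x)-z_{y'}(x)\ge0$, and outcome $y'$ implies that this difference is negative. The difference is linear in the parameters. Homogeneous halfspaces in $\mathbb R^p$ have VC dimension $p$, so $\delta(\mathcal H_{\rm lin};A)\le|A|(d+1)$. Now apply (1).

**(ii) Lower bound.** Take $K$ disjoint closed caps $\{x:\langle e_y,x\rangle\ge\kappa\}$ of the unit sphere, with unit vectors $e_y$ and $0<\kappa<1$. Choose $d$ affinely independent points on the rim of each cap.

Let $z_O=0$, and let $z_y$ be $\langle e_y,x\rangle-\kappa$ plus a small affine perturbation. The perturbation can give $z_y$ any signs on its own $d$ points, while $z_y$ stays negative on all the other chosen points. This realizes every outcome of $Kd$ queries with label pairs $\{y,O\}$. ∎

### Proof of Theorem 5.2

Let $k=K/2$, and write the points of $\mathbb R^3$ as $(u,v,w)$.

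**The classes.** For $i=1,\dots,k$, let $p_i=(i,i^2)$. Draw $\theta_i$ independently and uniformly from $(0,\frac12)$, and put
$$f_i(u,v)=i^2+(2i+\theta_i)(u-i)-v.$$
Then $f_i(p_i)=0$, and $f_i(p_{i'})=-(i'-i)^2+\theta_i(i'-i)\le-\frac12$ for $i'\ne i$.

Let $\mu_{ij}$ be the $j$-th midpoint in a binary search for $\theta_i$ in $(0,\frac12)$, and let $\xi_{ij}=\operatorname{sign}(\mu_{ij}-\theta_i)$. The $\xi_{ij}$ are independent fair signs, and $\mu_{ij}$ is determined by the signs $\xi_{ij'}$ with $j'<j$. For $i,j\le k$, define
$$q_{ij}^{\pm}=p_i\pm\frac1{8k}(1,\,2i+\mu_{ij}),\qquad q_{ij}=q_{ij}^{\xi_{ij}},\qquad w_j=\frac j{k+1}.$$
Almost surely, $f_i(q_{ij})=-|\theta_i-\mu_{ij}|/(8k)<0$. For $i'\ne i$, we have $f_{i'}(q_{ij})\le-\frac12+\frac14<0$.

Class $i$ is uniform on the two points $(p_i,0)$ and $(p_i,1)$. Class $k+j$ is uniform on the $k$ points $(q_{ij},w_j)$, $i=1,\dots,k$. For large enough $\Lambda$, all these points are classified correctly by the scores
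$$z_i=2+\Lambda f_i(u,v),\qquad z_{k+j}=2w_jw-w_j^2,\qquad z_O=-2.$$

**The stream.** There are $k$ bursts of $k$ rounds each. In every round of burst $j$, independently, the label is $k+j$ with probability $\frac12$ and is uniform on $\{1,\dots,k\}$ otherwise.

**The mistakes.** Suppose that $s$ rounds of burst $j$ have passed. Condition on the past data, the learner's predictor, and the signs of the earlier bursts. For at least $k-s$ indices $i$, the point $(q_{ij},w_j)$ has not appeared, so $\xi_{ij}$ is still a fair sign.

For each such $i$, each of the following four examples comes next with probability $1/(4k)$:

- $(p_i,0)$ and $(p_i,1)$, with label $i$;
- $(q_{ij}^+,w_j)$ and $(q_{ij}^-,w_j)$, with label $k+j$.

The segments joining these two pairs cross at $(p_i,w_j)$. A predictor with convex regions must therefore misclassify one of the four examples. Its error probability is at least $(k-s)/(4k)$.

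Summing over $s=0,\dots,k-1$ gives at least $k/8$ mistakes per burst, and $k^2/8$ in total. Some fixed choice of the $\theta_i$ and of the label sequence attains this average. ∎

## Appendix B. Limitations

The results are statistical. The algorithm uses exponentially many experts and is not computationally efficient. We have not optimized the power of the logarithm. The label sequence and the OOD instances are fixed before the class examples are drawn, and the proof of Lemma 4.3 relies on this. Corollary 3.5 concerns realizable streams and bounds retention on average over time.
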